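\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{assume}{Assumption}
\newcommand{\X}{\mathcal X}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Sc}{\mathcal S}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\KS}{\mathrm{KS}}
\newcommand{\TV}{\mathrm{TV}}
\allowdisplaybreaks

\title{On the number of imbalance measures needed to bound the bias of a linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choi (2025) bounds the bias of a linear regression by the product of misspecification and covariate imbalance, and advises researchers to report several imbalance measures so that each reader can compute a bound of his own. We determine how far such a report can be improved when the control is a scalar, or a scalar index, with $2n$ support points. Consider first readers who restrict the amplitudes of the oscillations of the misspecification function. In the least favorable case, the best report of $q$ continuous statistics overstates their worst-case bias by the factor $\frac12(4n)^{1/(2q)}$, up to an additive error below $3/2$. A constant factor therefore takes on the order of $\log n$ numbers, whereas Choi's six measures together can lose a factor of $\sqrt n/2$. Consider next all readers whose restrictions survive a monotone relabeling of the control. The order $n^{1/(2q)}$ persists for fixed $q$, but a constant factor now takes on the order of $n$ numbers. Our main tool is a sharp bias bound that pairs the $k$th largest oscillation of misspecification with the $k$th largest oscillation of imbalance. We also show that, among subsamples with a given equal number of units in each arm, a single one is optimal for all readers of the first kind.
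\end{abstract}

\begin{quote}
``\dots\ the object of statistical methods is the reduction of data.''\\
---R.~A. Fisher (1922)
\end{quote}

\section{Introduction}

Choi (2025) describes covariate balance as a means of communication between a researcher and her readers. The bias of her regression is an inner product $\ip h\nu$, where $h$ is the misspecification of her model and $\nu$ is the difference between the covariate distributions of the treated and the untreated. She knows $\nu$, and each reader has his own doubts about $h$. Choi derives six bounds of the form $mc$, where $m$ measures $h$ and $c$ measures $\nu$, and recommends reporting several $c$'s, since different ones serve different readers.

In this paper, we ask which numbers should be reported and how many are needed. We compare the best bound that a reader can deduce from the report with the bound that he would obtain if he saw $\nu$ itself. The largest ratio between the two, over readers and covariate distributions, is the ``loss'' of the report.

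To fix ideas, let the control be a scalar with $2n$ support points, and let the report consist of any $q$ continuous functions of the two covariate distributions. An ``amplitude reader'' limits the size of the largest oscillation of $h$, the total size of the two largest, and so on. An ``ordinal reader'' may impose any restriction that is preserved by monotone relabeling of the control. For example, he may hold that large oscillations occur to the left of small ones. We obtain the following results.

First, the bias is at most $\sum_km_kc_k$, where $m_k$ and $c_k$ are the $k$th largest oscillations of misspecification and imbalance. This formula gives the exact worst-case bias of every amplitude reader (Section \ref{sec:bound}).

Second, for amplitude readers, the least possible loss is within $3/2$ of
\[
\tfrac12(4n)^{1/(2q)}
\]
for all $n$ and $q$ (Section \ref{sec:amplitude}). The lower bound applies to every continuous report, including balance tables and imbalance measures yet to be proposed. The upper bound is attained by an explicit list of $q$ distances.

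Third, for ordinal readers, the least loss has the same order when $q$ is fixed, but it is never below a constant times $\sqrt{\log(n/q)}$ (Section \ref{sec:ordinal}). Hence on the order of $\log n$ numbers serve all amplitude readers within a constant factor. Doing so for all ordinal readers takes a fixed fraction of the numbers needed to list $\nu$ in full.

Fourth, amplitude readers do not disagree about the design phase. Among subsamples with $N$ units in each arm, a single one minimizes the worst-case bias of all of them (Section \ref{sec:design}). For these readers and equal arms, this solves the problem, raised by Choi (2025, Section 6), of finding the largest subsample that meets a bias tolerance.

\subsection{Related literature}

The view of imbalance as a worst-case bias over a function class is standard (Kallus, 2020; Armstrong and Koles\'ar, 2021). Cytrynbaum (2026) and Jin (2026) study how small imbalance can be made by experimental design and by matching. Our question is how briefly it can be described to readers who hold different classes, in the spirit of Andrews and Shapiro (2021). We know of no earlier lower bound for this question.

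Our bias bound belongs to the literature on Stieltjes integrals. Choi's Kolmogorov-Smirnov bound is a two-sample form of Koksma's inequality, which Lind (2020) extends using the modulus of variation of Chanturiya (1974). The closest result we know is due to {\L}ochowski (2014, Theorem 1), who bounds the integral by a geometrically weighted series in the truncated variations of the two functions. Decomposing a function across scales at a constant cost is a basic device of interpolation theory (Brudnyi and Krugljak, 1991). The point of Proposition \ref{prop:bound} is that there is no cost here. Its ingredients are known: our $M_k$ is a variant of the modulus of variation, our $C_k$ is the distance over unions of $k$ intervals used in density estimation (Devroye and Lugosi, 2001), and Davies and Kovac (2004) use the increments of closely related Kuiper metrics.

Our lower bounds use the Borsuk-Ulam theorem as in the theory of nonlinear widths (DeVore, Howard, and Micchelli, 1989). Approximating symmetric norms by partial sums at geometrically spaced orders is a familiar idea (Chakrabarty and Swamy, 2019), and Proposition \ref{prop:bits} adapts the corridors of Kolmogorov and Tikhomirov (1959). The worst-case bias of an ordinal reader is a discrete analogue of the reparametrization invariant norms of Frosini and Landi (2009). They show that the whole family of these norms determines a piecewise monotone function up to reparametrization; we ask how many numbers approximate the family. Lemma \ref{lem:word} adapts the first-moment bound for twins in random words (Axenovich, Person, and Puzynina, 2013; Bukh and Zhou, 2016).

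Largest balanced subsamples are computed for a chosen balance criterion by Zubizarreta, Paredes, and Rosenbaum (2014), King, Lucas, and Nielsen (2017), and Hochbaum, Levin, and Rao (2020). Ours is optimal for a family of criteria at once, a phenomenon known for other flow problems (Veinott, 1971). The formula for its size parallels the conserved quantities of the box-ball system (Fukuda, Okado, and Yamada, 2000).

\section{Framework}\label{sec:framework}

Let $Y$ be an outcome, $D$ a binary treatment, and $X$ a control. Write $f(x,d)\equiv\mathbf E[Y|X=x,D=d]$, and let $G^d$ be the distribution of $X$ given $D=d$. The parameter of interest is $\tau\equiv\int(f(x,1)-f(x,0))G^1(\mathrm dx)$. Let $\alpha+\beta D+s(X)'\gamma$ be the linear projection of $Y$ on $(1,D,s(X)')'$, which we assume to be well defined. We hold $\Pr[D=1]$ fixed and call $G=(G^1,G^0)$ a \emph{design}. It may describe a population, a sample, or a subsample.

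\begin{assume}\label{ass:scalar}
$X$ takes values in a known set $\X\subset\mathbb R$ of $2n$ points, which we label $1,\dots,2n$ in increasing order.
\end{assume}

We maintain Assumption \ref{ass:scalar} throughout. Points may have mass zero, so an even count is no restriction. With several controls, $X$ is a scalar index, as in Choi's application, and $f$ and $\tau$ are defined at the level of that index.

Let $h(x)\equiv f(x,0)-\alpha-s(x)'\gamma$ and $\nu\equiv G^1-G^0$. Proposition 1 of Choi (2025) states that
\begin{equation}\label{eq:rep}
\beta-\tau=\ip h\nu\equiv\sum_{x\in\X}h(x)\nu(x).
\end{equation}
Up to an additive constant, which does not affect \eqref{eq:rep}, every function is a possible $h$ if the regression has no covariates, or if $s(X)$ has a nonsingular variance under $G^1$.\footnote{Let $f(\cdot,0)$ be the given function and $f(\cdot,1)=s(\cdot)'\eta$, where $\eta$ makes the pooled within-arm covariance of $s(X)$ and $Y$ zero. Then $\gamma=0$.}

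A \emph{reader} is a nonempty set $\Hc$ of functions on $\X$, bounded up to additive constants. It collects the misspecifications that he finds plausible. His worst-case bias is
\[
W_\Hc(G)\equiv\sup_{h\in\Hc}|\ip h\nu|.
\]

A \emph{report of length $q$} is a map $R$ from designs to $\mathbb R^q$ that is continuous on the designs in which both $G^d$ have full support. Each of Choi's measures has this property, as does the mean difference of any fixed summary. Some regularity is needed, since one discontinuous number can encode an entire design.

The smallest valid bound that a reader can deduce from $R(G)$ is the supremum of $W_\Hc(\tilde G)$ over the designs $\tilde G$ with $R(\tilde G)=R(G)$. Accordingly, the \emph{loss} of $R$ for a collection of readers is the least $\rho\in[1,\infty]$ such that
\[
W_\Hc(\tilde G)\le\rho\,W_\Hc(G)\quad\text{whenever }R(\tilde G)=R(G),
\]
for every $\Hc$ in the collection. Readers are not confined to bounds of product form.

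\paragraph{Example 1} For $a\in\mathbb R_+^n$ with $|a|\equiv\sum_ia_i\le1$, define a design $G_a$ by
\begin{equation}\label{eq:dipole}
G_a^1\equiv\sum_ia_i\delta_{2i-1}+(1-|a|)U,\qquad G_a^0\equiv\sum_ia_i\delta_{2i}+(1-|a|)U,
\end{equation}
where $U$ is uniform on $\X$. Now let the points of $\X$ be one unit apart, let $n=K^2+1$ for an integer $K\ge2$, and take
\[
a=\frac{(1,1/K,\dots,1/K)}{K+1},\qquad \tilde a=\frac{(1,\dots,1,0,\dots,0)}{K+1},
\]
with $K+1$ ones in $\tilde a$. Both are designs of samples with $K(K+1)$ units in each arm. They agree in all six of Choi's measures. The Kolmogorov-Smirnov distance is $1/(K+1)$. The Wasserstein distance, the mean difference of $X$, and the density ratio measure equal one. The total variation and L\'evy-Prokhorov measures equal two. We will see that the first design is nevertheless far more robust. \qed

\section{Bias bound}\label{sec:bound}

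Arrange $\X$ on a circle, so that $2n$ is followed by $1$. For a function $u$, let
\[
\nabla u(x)\equiv u(x+1)-u(x),\qquad V(u)\equiv\sum_x(\nabla u(x))_+.
\]
For a set $E$, $V(\one_E)$ is the number of its arcs, counted as zero if $E$ is empty or the whole circle. For a signed measure $\mu$ on $\X$ and an integer $k\ge0$, define
\[
C_k(\mu)\equiv\max\{\mu(E):V(\one_E)\le k\},\qquad M_k(h)\equiv C_k(\nabla h).
\]
We abbreviate $C_k(\nu)$ and $M_k(h)$ by $C_k$ and $M_k$. Both are constant for $k\ge n$.

Because $\nu$ has mass zero, $C_k$ is the largest value of $|G^1(E)-G^0(E)|$ over unions $E$ of $k$ intervals of the line. Thus $C_1$ is the Kuiper distance, and $2C_n$ is Choi's total variation measure. Likewise, $M_k$ is the largest total rise of $h$ along $k$ disjoint arcs. It runs from $M_1=\max h-\min h$ to $M_n=V(h)$. Define
\[
m_k\equiv M_k-M_{k-1},\qquad c_k\equiv C_k-C_{k-1}.
\]
Both sequences are nonnegative and nonincreasing by Lemma \ref{lem:round}. These are the oscillations referred to in the introduction.

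An \emph{amplitude reader} is a set of the form
\[
\Hc(\bar m)\equiv\{h:M_k(h)\le\bar m_1+\dots+\bar m_k\text{ for }k=1,\dots,n\},
\]
where $\bar m_1\ge\dots\ge\bar m_n\ge0$. For instance, if $\bar m$ consists of $k$ ones followed by zeros, the reader asks that $h$ have range at most one and that $V(h)\le k$. He thus restricts both the size and the variation of $h$, which Choi's bounds use separately.

\begin{prop}\label{prop:bound}
For every $h$ and every design $G$,
\begin{equation}\label{eq:bound}
|\beta-\tau|=|\ip h\nu|\le\sum_{k=1}^nm_kc_k.
\end{equation}
The bound is sharp in each argument:
\begin{enumerate}
\item[(i)] $W_{\Hc(\bar m)}(G)=\sum_k\bar m_kc_k$ for every amplitude reader;
\item[(ii)] there is a design $\tilde G$ with $C_k(\tilde\nu)\le C_k(\nu)$ for all $k$ and $\ip h{\tilde\nu}=\sum_km_kc_k$.
\end{enumerate}
\end{prop}

Two of Choi's bounds arise by coarsening \eqref{eq:bound}. Replacing each $m_k$ by $m_1$ gives at most $m^\TV c^\TV$, where $m^\TV=\max|h|$ and $c^\TV=2C_n$. Replacing each $c_k$ by $c_1$ gives at most $2m^\KS c^\KS$, where $m^\KS$ is the variation of $h$ on the line and $c^\KS$ is the Kolmogorov-Smirnov distance. The factor two comes from closing the circle, and it disappears if $h(1)=h(2n)$.

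\paragraph{Example 1 (Cont')} For any design \eqref{eq:dipole},
\[
\nu(E)=\sum_ia_i\big(\one_E(2i-1)-\one_E(2i)\big),
\]
and at most $V(\one_E)$ of the differences are positive. Taking $E$ to consist of odd points shows that
\begin{equation}\label{eq:dipole-c}
c_k\text{ is the $k$th largest entry of }a.
\end{equation}
Hence the reader with $K+1$ ones in $\bar m$ has worst-case bias $2/(K+1)$ under $G_a$ and one under $G_{\tilde a}$. The six measures together have loss at least $(K+1)/2\ge\sqrt n/2$.

For a specific perturbation, combine a spike with a ripple. Let $h(1)=1$, let $h=1/K$ at the other odd points, and let $h=0$ at the even points. Under $G_a$, both sides of \eqref{eq:bound} equal $2/(K+1)$. The Kolmogorov-Smirnov, Wasserstein, and total variation bounds are all at least one. \qed

\section{Length of a report}

By Proposition \ref{prop:bound}, the report $(C_1,\dots,C_n)$ has loss one for amplitude readers. We now ask how much it can be shortened.

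\subsection{Amplitude readers}\label{sec:amplitude}

Let $\rho^{\mathrm A}(n,q)$ be the infimum of the loss for amplitude readers over all reports of length $q$, and put
\[
\rho_*\equiv\tfrac12(4n)^{1/(2q)}.
\]

\begin{prop}\label{prop:amplitude}
Let $n,q\ge1$.
\begin{enumerate}
\item[(i)] Every report of length $q$ has loss at least $\lfloor\rho_*\rfloor$ for amplitude readers.
\item[(ii)] If $r\ge2$ is an integer with $r^2(2r-1)^{2q-2}\ge n$, then the report
\begin{equation}\label{eq:report}
(C_{k_1},\dots,C_{k_q}),\qquad k_i\equiv r(2r-1)^{2(i-1)},
\end{equation}
has loss at most $r$ for amplitude readers. One may take $r=\lceil\rho_*+1/2\rceil$.
\end{enumerate}
In particular, $\rho_*-1<\rho^{\mathrm A}(n,q)<\rho_*+3/2$.
\end{prop}

If only one number is reported, a nearly optimal choice is $C_k$ with $k\approx\sqrt n$. On a logarithmic scale, this order lies halfway between the Kuiper and total variation distances. Two well-chosen numbers reduce the loss to order $n^{1/4}$. The list $C_2,C_{18},C_{162},\dots$, continued until the order reaches $n/2$, has loss at most two.

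Like Choi's bounds, Proposition \ref{prop:amplitude} concerns all distributions on $\X$. The next result treats samples without ties and dispenses with continuity. It measures length in bits.

\begin{prop}\label{prop:bits}
Restrict the designs to samples of $n$ treated and $n$ untreated units, with one unit at each point of $\X$. Let $B\ge0$ be an integer. Among all maps $R$ that take at most $2^B$ values, the least loss for amplitude readers lies between $\frac13\lfloor n^{1/(B+1)}\rfloor$ and $n^{1/(B+1)}$.
\end{prop}

\subsection{Ordinal readers}\label{sec:ordinal}

A reader is \emph{ordinal} if $h\circ\phi\in\Hc$ for every $h\in\Hc$ and every nondecreasing $\phi:\X\to\X$. Such a reader may have views on the shape of the misspecification, but he does not commit to where its features lie. This is natural when the scale of an index has no meaning of its own. Every amplitude reader is ordinal by Lemma \ref{lem:peel}. Define $\rho^{\mathrm O}(n,q)$ in the same way as $\rho^{\mathrm A}(n,q)$, but for ordinal readers.

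\begin{prop}\label{prop:ordinal}
Let $n,q\ge1$.
\begin{enumerate}
\item[(i)] For every ordinal reader and every design,
\[
W_\Hc(G)\le\sup_{h\in\Hc}\sum_km_k(h)c_k\le4(1+\log n)\,W_\Hc(G).
\]
\item[(ii)] $\lfloor\rho_*\rfloor\le\rho^{\mathrm O}(n,q)\le4\min\{q+1,1+\log n\}\lceil\rho_*+1/2\rceil$. The upper bound holds for the report \eqref{eq:report} with $r=\lceil\rho_*+1/2\rceil$.
\item[(iii)] If $q\le n$, then $\rho^{\mathrm O}(n,q)\ge\frac1{224}\sqrt{\lfloor\log_8(n/q)\rfloor}$.
\end{enumerate}
\end{prop}

By part (i), even full access to the design improves on \eqref{eq:bound} by at most a logarithmic factor for an ordinal reader. By part (iii), no short report can make this factor bounded. The reason is that an ordinal reader can exploit the order in which large and small imbalances occur, and there are too many essentially different orders. We have not optimized the constant in part (iii), whose content is asymptotic.

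\begin{cor}\label{cor:length}
Fix $\rho\ge2$. As $n\to\infty$, the shortest report with loss at most $\rho$ has length of exact order $\log n$ for amplitude readers, and of exact order $n$ for ordinal readers.
\end{cor}

\section{Role of design phase}\label{sec:design}

Different readers need different numbers, so one might expect them to prefer different subsamples as well. We show that amplitude readers do not, when the arms have a given equal size. As in Choi's formulation, a reader's allowance for misspecification is held fixed across subsamples.

Consider a sample with $n_1$ treated and $n_0$ untreated units, ties allowed. Let $\mu^d(E)$ count the units with $D=d$ and $X\in E$, and let $\mu\equiv\mu^1-\mu^0$. The numbers $\lambda_k\equiv C_k(\mu)-C_{k-1}(\mu)$ are nonincreasing nonnegative integers. Define $\bar N\equiv\min\{n_1,n_0\}$ and
\[
N(t)\equiv\bar N-\sum_{k\ge1}(\lambda_k-t)_+,\qquad t\ge0.
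\]

\begin{prop}\label{prop:design}
There are nested subsamples $\Sc_1\subset\dots\subset\Sc_{\bar N}$, depending only on the controls and treatments, such that $\Sc_N$ has $N$ units in each arm and the following hold.
\begin{enumerate}
\item[(i)] Among all subsamples with $N$ units in each arm, $\Sc_N$ minimizes every $C_k$, and hence the worst-case bias of every amplitude reader.
\item[(ii)] Suppose that $N=N(j)\ge1$ for an integer $j\ge0$. Then $\Sc_N$ has $c_k=\min\{\lambda_k,j\}/N$. It minimizes every $C_k$ among all weightings of the units by weights in $[0,1/N]$ that sum to one in each arm. These include all subsamples with at least $N$ units in each arm.
\item[(iii)] The Kuiper distance of $\Sc_N$ is $j/N$, where $j$ is the least nonnegative integer with $N(j)\ge N$.
\end{enumerate}
\end{prop}

The proof constructs the sequence by $\bar N$ augmentations of a network flow. For any $\bar m$ and any tolerance $\epsilon$, if some subsample with equal arms satisfies $\sum_k\bar m_kc_k\le\epsilon$, then a largest such subsample is found in this one sequence. For the constraint $C_1\le\epsilon$, its size per arm is $\max\{N(j):j\le\epsilon N(j)\}$, where $j$ ranges over the nonnegative integers.

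\section{Application}

Choi's mortgage application has 1484 applicants. With distinct index values, this corresponds to $n=742$. By Proposition \ref{prop:amplitude}, every single continuous measure has loss at least 27 for amplitude readers, and $C_{28}$ has loss at most 28. Every pair has loss at least 3, and $(C_4,C_{196})$ has loss at most 4. The four numbers $(C_2,C_{18},C_{162},C_{742})$ have loss at most 2. These figures refer to all designs on 1484 points and are not computed from the mortgage data.

For the design phase, take the 24 units in Table 1 of Choi (2025), treating their controls as distinct and ordered as displayed. The treated (T) and untreated (U) units appear in the order
\[
\mathrm{UUUTUTUUTTUTUTTUUTUUTTTT}.
\]
The positive $\lambda_k$ are $(4,3,1,1,1,1,1)$, so $N(1)=7$, $N(2)=9$, and $N(3)=11$. The least Kuiper distances with 7, 9, and 11 units per arm are $1/7$, $2/9$, and $3/11$. The five close pairs listed in Choi's Example 2 have a small Wasserstein distance, but their Kuiper distance is $2/5$.

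\section{Conclusion}

With a scalar control, the number of imbalance measures that a researcher must report depends on what her readers may assume. If they restrict only amplitudes, logarithmically many numbers give a bounded loss, and the best loss at every length is known up to an additive constant. If they may also restrict the order of the oscillations, a bounded loss requires a report whose length is proportional to the size of the support.

One gap remains. For ordinal readers and $\log n\le q\le\sqrt n$, our bounds place the least loss between constant multiples of $\sqrt{\log n}$ and $\log n$. We have not determined its exact order.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andrews, I. and J.~M. Shapiro (2021). A model of scientific communication. \emph{Econometrica} 89, 2117--2142.

Armstrong, T.~B. and M. Koles\'ar (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. \emph{Econometrica} 89, 1141--1177.

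Axenovich, M., Y. Person, and S. Puzynina (2013). A regularity lemma and twins in words. \emph{Journal of Combinatorial Theory, Series A} 120, 733--743.

Brudnyi, Yu.~A. and N.~Ya. Krugljak (1991). \emph{Interpolation Functors and Interpolation Spaces}. North-Holland.

Bukh, B. and L. Zhou (2016). Twins in words and long common subsequences in permutations. \emph{Israel Journal of Mathematics} 213, 183--209.

Chakrabarty, D. and C. Swamy (2019). Approximation algorithms for minimum norm and ordered optimization problems. \emph{Proceedings of the 51st ACM Symposium on Theory of Computing}.

Chanturiya, Z.~A. (1974). The modulus of variation of a function and its application in the theory of Fourier series. \emph{Doklady Akademii Nauk SSSR} 214, 63--66.

Choi, J. (2025). On the role of the design phase in a linear regression. arXiv:2509.01861.

Cytrynbaum, M. (2026). The limits of experimental design: Covariate balance beyond low dimension. arXiv:2608.18057.

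Davies, P.~L. and A. Kovac (2004). Densities, spectral densities and modality. \emph{Annals of Statistics} 32, 1093--1136.

DeVore, R.~A., R. Howard, and C. Micchelli (1989). Optimal nonlinear approximation. \emph{Manuscripta Mathematica} 63, 469--478.

Devroye, L. and G. Lugosi (2001). \emph{Combinatorial Methods in Density Estimation}. Springer.

Fisher, R.~A. (1922). On the mathematical foundations of theoretical statistics. \emph{Philosophical Transactions of the Royal Society A} 222, 309--368.

Ford, L.~R. and D.~R. Fulkerson (1962). \emph{Flows in Networks}. Princeton University Press.

Frosini, P. and C. Landi (2009). Reparametrization invariant norms. \emph{Transactions of the American Mathematical Society} 361, 407--452.

Fukuda, K., M. Okado, and Y. Yamada (2000). Energy functions in box ball systems. \emph{International Journal of Modern Physics A} 15, 1379--1392.

Hochbaum, D.~S., A. Levin, and X. Rao (2020). Algorithms and complexity for variants of covariates fine balance. arXiv:2009.08172.

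Jin, Y. (2026). When does inexact matching ensure balance and inference without adjustment? arXiv:2610.10873.

Kallus, N. (2020). Generalized optimal matching methods for causal inference. \emph{Journal of Machine Learning Research} 21(62), 1--54.

King, G., C. Lucas, and R.~A. Nielsen (2017). The balance-sample size frontier in matching methods for causal inference. \emph{American Journal of Political Science} 61, 473--489.

Kolmogorov, A.~N. and V.~M. Tikhomirov (1959). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Matematicheskikh Nauk} 14(2), 3--86.

Lind, M. (2020). An extension of Koksma's inequality. arXiv:2002.03112.

{\L}ochowski, R.~M. (2014). Integration of rough paths: The truncated variation approach. arXiv:1409.3757.

Madow, W.~G. (1949). On the theory of systematic sampling, II. \emph{Annals of Mathematical Statistics} 20, 333--354.

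Matou\v sek, J. (2003). \emph{Using the Borsuk-Ulam Theorem}. Springer.

Veinott, A.~F. (1971). Least $d$-majorized network flows with inventory and statistical applications. \emph{Management Science} 17, 547--567.

Zubizarreta, J.~R., R.~D. Paredes, and P.~R. Rosenbaum (2014). Matching for balance, pairing for heterogeneity in an observational study of the effectiveness of for-profit and not-for-profit high schools in Chile. \emph{Annals of Applied Statistics} 8, 204--231.

\endgroup

\appendix
\section{Proofs}

We use two classical results. By the Borsuk-Ulam theorem, a continuous map from the unit sphere of $\mathbb R^{q+1}$ to $\mathbb R^q$ takes equal values at some pair of opposite points (Matou\v sek, 2003). By the max-flow min-cut theorem, the largest value of a flow is the least capacity of a cut, and every flow of smaller value admits an augmenting path (Ford and Fulkerson, 1962).

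\subsection{Proof of Proposition \ref{prop:bound}}

The first lemma uses systematic sampling (Madow, 1949).

\begin{lem}\label{lem:round}
For every signed measure $\mu$ and integer $k\ge0$,
\[
C_k(\mu)=\max\{\ip u\mu:0\le u\le1,\ V(u)\le k\}.
\]
Consequently, $k\mapsto C_k(\mu)$ is nondecreasing and concave.
\end{lem}

\begin{proof}
Indicators give the inequality $\le$. Conversely, extend a feasible $u$ periodically to $\mathbb Z$. Write $u=P-Q$, where $P$ and $Q$ are nondecreasing and each increases by exactly $k$ over a period. To obtain them, accumulate the rises and the falls of $u$, and add $k-V(u)$ to both once per period.

For $\theta$ uniform on $[0,1)$, consider $\lfloor P+\theta\rfloor-\lfloor Q+\theta\rfloor$. This function is periodic, takes values in $\{0,1\}$, and has mean $u$. Its total rise over a period is at most that of $\lfloor P+\theta\rfloor$, which is $k$. Hence $\ip u\mu\le C_k(\mu)$. Concavity follows by averaging maximizers for $k-1$ and $k+1$.
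\end{proof}

Each $M_k$ is subadditive and positively homogeneous, and it ignores additive constants. Also,
\begin{equation}\label{eq:simple}
M_k(u)\le\min\{k,V(u)\}\quad\text{if }0\le u\le1.
\end{equation}

\begin{lem}\label{lem:peel}
Every $h$ is a constant plus $\sum_{j=1}^n(m_j-m_{j+1})u_j$, where $0\le u_j\le1$ and $V(u_j)\le j$. Moreover, $M_k(h\circ\phi)\le M_k(h)$ for every nondecreasing $\phi:\X\to\X$.
\end{lem}

\begin{proof}
Suppose that $h$ is not constant. Cut the circle into $2J\le2n$ \emph{legs}, alternately rising and falling, on each of which $h$ is monotone and not constant. Let $t>0$ be the least height of a leg. On each leg, let $u$ be the increasing affine function of $h$ that runs between $0$ and $1$. Then $V(u)=J$. The function $h'\equiv h-tu$ is weakly monotone on each leg in the same direction as $h$. It is constant on at least one leg, so its own decomposition has fewer legs. We claim that
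\begin{equation}\label{eq:peel}
M_k(h)=M_k(h')+t\min\{k,J\}.
\end{equation}

The inequality $\le$ follows from \eqref{eq:simple}. If $k\ge J$, then $M_k(h)=V(h)=V(h')+tJ$, which gives the reverse inequality. Let $1\le k<J$. Identify $x$ with the step from $x$ to $x+1$, and take a set $E$ of steps that attains $C_k(\nabla h')$. None of the following operations decreases $\nabla h'(E)$.

First, add every rising leg that meets $E$, and remove every falling leg that is not contained in $E$. If the result is the whole circle, replace it by the empty set. Then remove any falling leg at an end of an arc. The number of arcs has not increased, and each arc now begins and ends with a complete rising leg.

Second, as long as $E$ has fewer than $k$ arcs, increase their number by one. If $E$ contains a falling leg, remove it. Otherwise $E$ consists of fewer than $J$ rising legs, and we add another.

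The final set has $k$ arcs, along each of which $u$ rises by one. Thus $M_k(h)\ge\nabla h'(E)+t\nabla u(E)\ge M_k(h')+tk$, proving \eqref{eq:peel}.

By induction on $J$, $h$ is a constant plus $\sum_jt_ju_j$, where $t_j\ge0$, the $u_j$ are as stated, and $M_k(h)=\sum_jt_j\min\{k,j\}$ for all $k$. Taking second differences gives $t_j=m_j-m_{j+1}$. Finally, deleting or repeating terms of a cyclic sequence does not increase $V$. So $V(u_j\circ\phi)\le j$, and \eqref{eq:simple} gives $M_k(h\circ\phi)\le\sum_jt_j\min\{k,j\}=M_k(h)$.
\end{proof}

Let $\nu$ be any signed measure of mass zero. Lemma \ref{lem:round}, applied to $u_j$ and $1-u_j$, gives $|\ip{u_j}\nu|\le C_j$. By Lemma \ref{lem:peel} and summation by parts,
\begin{equation}\label{eq:abel}
|\ip h\nu|\le\sum_j(m_j-m_{j+1})C_j=\sum_km_kc_k=\sum_kM_k(c_k-c_{k+1}).
\end{equation}
This proves \eqref{eq:bound}.

The last expression in \eqref{eq:abel} is nondecreasing in each $M_k$, so $W_{\Hc(\bar m)}\le\sum_k\bar m_kc_k$. For equality, let $E_j$ attain $C_j$, set $\bar m_{n+1}=0$, and take $h=\sum_j(\bar m_j-\bar m_{j+1})\one_{E_j}$. This function lies in $\Hc(\bar m)$ by \eqref{eq:simple}, and $\ip h\nu=\sum_k\bar m_kc_k$. This proves (i).

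For (ii), apply the same construction to the measure $\nabla h$ and the sequence $(c_k)$. It yields a function $g$ with $M_k(g)\le C_k(\nu)$ and $\ip g{\nabla h}=\sum_kc_km_k$. Put $\tilde\nu(x)\equiv g(x-1)-g(x)$. Then $\ip h{\tilde\nu}=\ip g{\nabla h}$ and $C_k(\tilde\nu)=M_k(g)$. The measure $\tilde\nu$ has mass zero, and its positive part has mass $C_n(\tilde\nu)\le1$. It is therefore a difference of two probability distributions. \qed

\subsection{Proof of Proposition \ref{prop:amplitude}}

\emph{Part (i).} We construct a $(q+1)$-dimensional box of possible sequences $(C_k)$ whose opposite faces differ by the factor $r\equiv\lfloor\rho_*\rfloor$. We may assume that $r\ge2$. Let $p_0\equiv1$ and $p_i\equiv(2r)^i/2$ for $i\ge1$. Then
\begin{equation}\label{eq:p}
p_{i+1}\ge rp_i\quad(i\ge0),\qquad p_{i-1}+p_{i+1}\ge2rp_i\quad(i\ge1).
\end{equation}
For $i=0,\dots,q$, put $y_i\equiv p_q/p_{q-i}$ and $v_i\equiv p_iy_i$. These are integers, and
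\[
1=v_0<v_1<\dots<v_q=(2r)^{2q}/4\le n.
\]
For $z$ in the box $Z\equiv\prod_{i=0}^q[y_i/r,y_i]$, let $A_z$ be the piecewise linear function through $(0,0),(v_0,z_0),\dots,(v_q,z_q)$ that is constant beyond $v_q$.

We check that $A_z$ is nondecreasing and concave. Monotonicity holds because $z_i\le y_i\le y_{i+1}/r\le z_{i+1}$, and it implies concavity at $v_q$. Concavity at $v_0$ holds because $z_1/v_1\le1/p_1=1/r\le z_0/v_0$. For $0<i<q$, let $\ell(v)=\xi+\zeta v$ be the line through $(v_{i-1},y_{i-1})$ and $(v_{i+1},y_{i+1})$. Since $y_j$ increases and $y_j/v_j$ decreases in $j$, we have $\xi,\zeta\ge0$. Moreover,
\[
\ell(v_j)/y_j=\xi p_{q-j}/p_q+\zeta p_j.
\]
Adding this identity for $j=i-1$ and $j=i+1$, and using \eqref{eq:p}, gives $2\ge2r\,\ell(v_i)/y_i$. Thus $\ell(v_i)\le y_i/r\le z_i$. The chord joining $(v_{i-1},z_{i-1})$ and $(v_{i+1},z_{i+1})$ lies weakly below $\ell$, so $A_z$ is concave at $v_i$.

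Let $a_k(z)\equiv(A_z(k)-A_z(k-1))/(2y_q)$. This sequence is nonnegative and nonincreasing, with $|a(z)|\le1/2$. The design $G_{a(z)}$ has full support and is continuous in $z$. By \eqref{eq:dipole-c}, it has $C_{v_i}=z_i/(2y_q)$.

Identify the boundary of $Z$ with the unit sphere by radial projection from the center of $Z$. By the Borsuk-Ulam theorem, two opposite boundary points give the same report. For some $i$, their $i$th coordinates are $y_i$ and $y_i/r$. The reader with $v_i$ ones in $\bar m$, followed by zeros, has worst-case bias $C_{v_i}$, which differs by the factor $r$ between the two designs.

\medskip
\emph{Part (ii).} Let $G$ and $\tilde G$ have the same report \eqref{eq:report}, and write $\tilde C_k\equiv C_k(\tilde\nu)$. If $C_{k_1}=0$, then $\nu=\tilde\nu=0$, so assume otherwise. Since $W_{\Hc(\bar m)}=\sum_k(\bar m_k-\bar m_{k+1})C_k$, it suffices to show that
\begin{equation}\label{eq:ratio}
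\tilde C_k\le rC_k\qquad(1\le k\le n).
\end{equation}
If $k\le k_1=r$, then $\tilde C_k\le C_r\le rC_1\le rC_k$. If $k_q\le k\le n$, then $\tilde C_k\le(k/k_q)C_{k_q}\le rC_k$, because $rk_q\ge n$.

For $k_i\le k\le k_{i+1}$, we claim that
\begin{equation}\label{eq:envelope}
\tilde C_k\le\min\{kC_{k_i}/k_i,\ C_{k_{i+1}}\}\le rC_k.
\end{equation}
The first inequality follows from concavity and monotonicity. For the second, put $w\equiv2r-1$, $t\equiv k/k_i$, $v\equiv C_{k_{i+1}}/C_{k_i}$, and $\sigma\equiv\min\{t,v\}\ge1$. Since $k_{i+1}=w^2k_i$, concavity gives
\[
\frac{C_k}{C_{k_i}}\ge1+\frac{(t-1)(v-1)}{w^2-1}\ge\frac{w^2+\sigma^2-2\sigma}{w^2-1}\ge\frac{2\sigma(w-1)}{w^2-1}=\frac\sigma r.
\]
This proves \eqref{eq:envelope}, and hence \eqref{eq:ratio}.

Finally, $r=\lceil\rho_*+1/2\rceil$ is at least two, and it satisfies $r^2(2r-1)^{2q-2}\ge(2r-1)^{2q}/4\ge(2\rho_*)^{2q}/4=n$. \qed

\subsection{Proof of Proposition \ref{prop:bits}}

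The case $n=1$ is trivial, so let $n\ge2$.

\emph{Upper bound.} Put $r\equiv n^{1/(B+1)}$, and let $A$ be the linear interpolation of $k\mapsto nC_k$. It is nondecreasing and concave, with $A(0)=0$ and $A(n)=n$. On $[0,B+1]$, define $g(u)\equiv\log_rA(r^u)$. Both $g(u)$ and $u-g(u)$ are nondecreasing, and $u\le g(u)\le B+1$.

Let $e_i\equiv\max\{\lceil g(i)\rceil,i+1\}$ for $i=0,\dots,B$. Then $g(i)\in[e_i-1,e_i]$, $e_B=B+1$, and $e_{i+1}-e_i\in\{0,1\}$. Report these $B$ differences, which determine every $e_i$. For $u\in[i,i+1]$, a difference of zero implies $g(u)\in[e_i-1,e_i]$, and a difference of one implies $g(u)-u\in[e_i-i-1,e_i-i]$. For $u\ge B$, we have $g(u)\in[B,B+1]$. So the report determines $g$ to within one, and each $C_k$ to within the factor $r$.

\emph{Lower bound.} Put $r\equiv\lfloor n^{1/(B+1)}\rfloor$, which we may assume to be at least two. Consider the continuous functions $\psi$ on $[0,\infty)$ that are proportional to $v$ on $[0,1]$, equal $n$ beyond $r^{B+1}$, and are either constant or proportional to $v$ on each $[r^i,r^{i+1}]$, $0\le i\le B$. There are $2^{B+1}$ of them. Any two differ by the factor $r$ at the left end of the last interval on which the choices differ.

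Each $\psi$ is nondecreasing, and $\psi(v)/v$ is nonincreasing. Hence $\psi(k)\ge k$ for $k\le n$, and $\psi(v')\le\psi(v)(1+v'/v)$ for all $v>0$ and $v'\ge0$. The least concave majorant $\bar\psi$ therefore satisfies $\bar\psi\le\min\{2\psi,n\}$. Put
\[
A_k\equiv\min\Big\{n,\ \sum_{j=1}^k\lceil\bar\psi(j)-\bar\psi(j-1)\rceil\Big\},\qquad k=0,\dots,n.
\]
This is a nondecreasing concave integer sequence with $A_n=n$ and $\psi(k)\le A_k\le3\psi(k)$.

Fill $\X$ from the left with consecutive groups. The $k$th group has $A_k-A_{k-1}$ treated units, followed by as many untreated units. A group contributes at most $A_k-A_{k-1}$ to $n\nu(E)$, and it contributes a positive amount only if $\one_E$ falls from one to zero inside it. Taking $E$ to be the treated units of the first $k$ groups, we conclude that $nC_k=A_k$. Two of these $2^{B+1}$ samples receive the same report, and their values of some $C_k$ differ by a factor of at least $r/3$. \qed

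\subsection{Proof of Proposition \ref{prop:ordinal}}

\begin{lem}\label{lem:shift}
If $\Hc$ is ordinal, $h\in\Hc$, and $k\ge1$, then $M_k(h)C_k(\nu)\le4k\,W_\Hc(G)$.
\end{lem}

\begin{proof}
There are disjoint intervals $J_1,\dots,J_k$ of the line, possibly empty and listed from left to right, with $\sum_i|\nu(J_i)|\ge C_k$. There are also points $x_1\le x_1'\le\dots\le x_k\le x_k'$ with $\sum_i|h(x_i')-h(x_i)|\ge M_k$. To find them, take a set that attains $C_k(\nabla h)$ or its complement, whichever omits the step from $2n$ to $1$.

Expand the product of the two sums and group its terms by the difference of their indices. For one of the $2k-1$ possible differences $d$,
\[
\Sigma\equiv\sum_{i:\,1\le i,\,i+d\le k}|h(x_{i+d}')-h(x_{i+d})|\,|\nu(J_i)|\ge\frac{M_kC_k}{2k-1}.
\]
On each nonempty $J_i$ in this sum, let $\phi$ be constant and equal to either $x_{i+d}$ or $x_{i+d}'$. At any other point, let $\phi$ equal $x_{i+d}'$ for the last such $J_i$ to its left, or $1$ if there is none. Every combination of choices gives a nondecreasing $\phi$. The choices affect $\ip{h\circ\phi}\nu$ additively, so its largest and smallest values differ by $\Sigma$. Hence $W_\Hc(G)\ge\Sigma/2$.
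\end{proof}

\emph{Part (i).} Write $W\equiv W_\Hc(G)$. The first inequality is \eqref{eq:bound}. For the second, Lemma \ref{lem:shift} gives $m_kc_k\le M_kC_k/k^2\le4W/k$, and we sum over $k\le n$.

\medskip
\emph{Part (ii).} The lower bound follows from Proposition \ref{prop:amplitude}, since amplitude readers are ordinal. Let $G$ and $\tilde G$ have the same report \eqref{eq:report}, where we may assume that $\nu\ne0$. Let $\tilde c_k\equiv\tilde C_k-\tilde C_{k-1}$. By \eqref{eq:bound}, it suffices to bound $\sum_km_k\tilde c_k$ for $h\in\Hc$. By \eqref{eq:abel}, \eqref{eq:ratio}, and part (i), this sum is at most $4r(1+\log n)W$.

For the other bound, split the sum at $k_1,\dots,k_q$. We use Lemma \ref{lem:shift} to show that each of the $q+1$ pieces is at most $4rW$. The piece $k\le k_1$ is at most $M_1C_r\le rM_1C_1\le4rW$. In the piece $k_q<k\le n$, we have $\tilde c_k\le C_{k_q}/k_q\le rC_n/n$, so the piece is at most $rM_nC_n/n\le4rW$.

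For the piece $k_i<k\le k_{i+1}$, let $\kappa\equiv C_{k_i}/k_i$ and $j\equiv\lfloor C_{k_{i+1}}/\kappa\rfloor$, so that $k_i\le j\le k_{i+1}$. The $\tilde c_k$ in this piece lie in $[0,\kappa]$, and they sum to $C_{k_{i+1}}-\kappa k_i\le\kappa j$. The piece is therefore at most $\kappa M_j$. By \eqref{eq:envelope}, $\kappa j\le rC_j$, and so $\kappa M_j\le rM_jC_j/j\le4rW$.

\medskip
\emph{Part (iii).} We need a sequence of scales that aligns poorly with itself. Call a subset of $\{1,\dots,T\}^2$ a \emph{chain} if it is totally ordered in the coordinatewise order and contains no pair $(t,t)$.

\begin{lem}\label{lem:word}
For integers $T\ge L\ge1$, there are $\ell_1,\dots,\ell_T\in\{0,\dots,L-1\}$ such that every chain $\Gamma$ satisfies
\[
\sum_{(s,t)\in\Gamma}2^{-|\ell_s-\ell_t|}\le\frac{56\,T}{\sqrt L}.
\]
\end{lem}

\begin{proof}
Draw the $\ell_t$ independently and uniformly. For an integer $d\ge0$, call $(s,t)$ \emph{$d$-close} if $|\ell_s-\ell_t|\le d$, and let $\pi_d\equiv(2d+1)/L$. Call a chain \emph{simple} if it lies on one side of the diagonal and its second coordinates are distinct.

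All pairs of a given simple chain of length $j$ are $d$-close with probability at most $\pi_d^j$. To see this, reveal the $\ell_t$ from left to right if the chain has $s<t$, and from right to left otherwise. Each pair then restricts a different $\ell_t$, at a time when $\ell_s$ is already known.

A simple chain is determined by the set of its second coordinates and the multiset of its first coordinates. There is none of length $j>T$. For $j\le T$, there are at most
\[
\binom Tj\binom{T+j-1}j\le\Big(\frac{2e^2T^2}{j^2}\Big)^j.
\]
Take $j=\lceil8T\sqrt{\pi_d}\rceil\ge8\sqrt L$. The expected number of simple chains of $j$ $d$-close pairs is at most $(e^2/32)^j\le4^{-8\sqrt L}$. The sum of these bounds over $d<L$ is less than one. Hence, for some realization and all $d<L$, every simple chain of $d$-close pairs has length at most $8T\sqrt{\pi_d}$. For $d\ge L$, the same statement is trivial.

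Now split an arbitrary chain according to the side of the diagonal, and according to whether a pair has the same second coordinate as its predecessor. The pairs that do not have distinct second coordinates among themselves, and the pairs that do have distinct first coordinates. Each of the four parts is thus a simple chain or the transpose of one. Since closeness is symmetric, the chain has at most $32T\sqrt{\pi_d}$ $d$-close pairs. Using $2^{-i}=\sum_{d\ge i}2^{-d-1}$ and Jensen's inequality,
\[
\sum_{(s,t)\in\Gamma}2^{-|\ell_s-\ell_t|}\le\frac{32T}{\sqrt L}\sum_{d\ge0}2^{-d-1}\sqrt{2d+1}\le\frac{32\sqrt3\,T}{\sqrt L}\le\frac{56\,T}{\sqrt L}.\qedhere
\]
\end{proof}

Let $L\equiv\lfloor\log_8(n/q)\rfloor$, which we may assume to be positive, and let $T\equiv2qL$. Then $T4^{L-1}\le q8^L\le n$. Take $\ell_1,\dots,\ell_T$ from Lemma \ref{lem:word}, and choose consecutive blocks $I_1,\dots,I_T\subset\{1,\dots,n\}$ with $|I_t|=4^{\ell_t}$. Put $\omega_i\equiv2^{-\ell_t}$ for $i\in I_t$, so that $\sum_{i\in I_t}\omega_i^2=1$.

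Choose $g_1,\dots,g_T\in\mathbb R^{q+1}$ such that any $q+1$ of them are linearly independent. On the unit sphere, the $(q+1)$th smallest of the numbers $|g_t'z|$ is a positive continuous function of $z$. After rescaling the $g_t$, it is at least one everywhere. Define
\[
a_i(z)\equiv\varepsilon\,\omega_i\min\{1,(g_t'z)_+\}\quad\text{for }i\in I_t,
\]
and $a_i(z)\equiv0$ outside the blocks, where $\varepsilon\equiv1/(2\sum_i\omega_i)$. The design $G_{a(z)}$ has full support and is continuous in $z$. By the Borsuk-Ulam theorem, $G_{a(z)}$ and $G_{a(-z)}$ have the same report for some $z$.

At least $T-q\ge T/2$ indices satisfy $|g_t'z|\ge1$. Replacing $z$ by $-z$ if necessary, the set $P\equiv\{t:g_t'z\ge1\}$ has at least $T/4$ elements. Let $h(2i-1)\equiv\omega_i$ for $i\in\bigcup_{t\in P}I_t$, and let $h$ vanish elsewhere. The reader $\Hc\equiv\{h\circ\phi:\phi\text{ nondecreasing}\}$ is ordinal. Taking $\phi$ to be the identity gives
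\begin{equation}\label{eq:large}
W_\Hc(G_{a(z)})\ge\varepsilon|P|\ge\varepsilon T/4.
\end{equation}

Next let $a\equiv a(-z)$. It vanishes on the blocks in $P$, and $a_i\le\varepsilon\omega_i$ on the other blocks. Fix a nondecreasing $\phi$, and let $I\equiv\{i:\phi(2i-1)<\phi(2i)\}$. The bias at $h\circ\phi$ under $G_a$ is the absolute value of
\[
\sum_{i\in I}a_ih(\phi(2i-1))-\sum_{i\in I}a_ih(\phi(2i)).
\]
Both sums are nonnegative, so it suffices to bound each of them. On $I$, both $i\mapsto\phi(2i-1)$ and $i\mapsto\phi(2i)$ are strictly increasing. The nonzero terms of either sum therefore match indices $i$ in blocks outside $P$ with indices $i'$ in blocks in $P$, one to one and in increasing order. Each term is at most $\varepsilon\omega_i\omega_{i'}$.

The pairs of blocks $(s,t)$ that occur in this matching form a chain. Each occurs at most $\min\{4^{\ell_s},4^{\ell_t}\}$ times, and so contributes at most $\varepsilon2^{-|\ell_s-\ell_t|}$. By Lemma \ref{lem:word},
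\[
W_\Hc(G_{a(-z)})\le56\,\varepsilon T/\sqrt L.
\]
Comparison with \eqref{eq:large} shows that the loss is at least $\sqrt L/224$. \qed

\subsection{Proof of Corollary \ref{cor:length}}

For amplitude readers, a loss of at most $\rho$ requires $\rho_*<\rho+1$, that is, $q>\log(4n)/(2\log(2\rho+2))$. Proposition \ref{prop:amplitude}(ii) with $r=2$ shows that $q=1+\lceil\log_9n\rceil$ suffices. For ordinal readers, Proposition \ref{prop:ordinal}(iii) requires $q\ge n\,8^{-(224\rho)^2-1}$. Listing the $2n$ values of $\nu$ has loss one. \qed

\subsection{Proof of Proposition \ref{prop:design}}

Form a network on $\X$ with an added source and sink. Each treated unit supplies a link of capacity one from the source to its control value. Each untreated unit supplies a link of capacity one from its control value to the sink. Each step $x\to x+1$ of the circle is a link of capacity $t$. The maximum flow has value
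\begin{equation}\label{eq:cut}
\min_E\{tV(\one_E)+\mu^1(E^c)+\mu^0(E)\}=n_1-\max_{k\ge0}\{C_k(\mu)-tk\}=N(t),
\end{equation}
where the last equality uses Lemma \ref{lem:round} and $C_0(\mu)=(n_1-n_0)_+$.

Start from the zero flow and $t=0$. Augment the flow one unit at a time along simple paths, and increase $t$ by one whenever no augmenting path exists, until the flow has value $\bar N$. Let $\Sc_N$ consist of the units whose links carry flow after $N$ augmentations. A simple path neither returns to the source nor leaves the sink. Each augmentation therefore adds one unit to each arm and removes none.

Let $j\ge0$ be an integer. If $N\le N(j)$, the $N$th flow is at most $j$ on every step. By conservation of flow, the number of treated units of $\Sc_N$ in a set $E$ exceeds the number of untreated ones by at most $jV(\one_E)$. Each later augmentation raises this excess by at most one. Hence $\Sc_N$ satisfies
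\begin{equation}\label{eq:upper}
NC_k\le\min_{j=0,1,\dots}\Phi_k(j),\qquad\Phi_k(t)\equiv kt+(N-N(t))_+.
\end{equation}

Conversely, consider any weighting of the units as in part (ii), for an arbitrary $N$. For every set $E$,
\[
N\nu(E)=N-NG^1(E^c)-NG^0(E)\ge N-\mu^1(E^c)-\mu^0(E).
\]
Fix $k\ge1$, and put $t\equiv Nc_k$ for this weighting. By concavity and \eqref{eq:cut},
\[
NC_k-kt=\max_{i\ge0}\{NC_i-it\}=\max_E\{N\nu(E)-tV(\one_E)\}\ge(N-N(t))_+.
\]
That is,
\begin{equation}\label{eq:lower}
NC_k\ge\Phi_k(Nc_k).
\end{equation}

For a subsample with $N$ units in each arm, $Nc_k$ is an integer. So \eqref{eq:upper} and \eqref{eq:lower} prove (i), and they show that \eqref{eq:upper} is an equality.

If $N=N(j)$, then $\Phi_k(t)=kt+\sum_i(\min\{\lambda_i,j\}-t)_+$. Its minimum over real $t\ge0$ is $\sum_{i\le k}\min\{\lambda_i,j\}$, and it is attained at the integer $t=\min\{\lambda_k,j\}$. Together with \eqref{eq:upper} and \eqref{eq:lower}, this proves (ii).

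For (iii), note that $N(\cdot)$ increases by at least one between consecutive integers until it reaches $\bar N$. With $j$ as in the statement, $N-N(i)\ge j-i$ for every integer $0\le i<j$. Hence the minimum of $\Phi_1$ over the nonnegative integers is $\Phi_1(j)=j$. \qed

\end{document}
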